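# A shifted Γ-bound for integer D-optimality, with an integrality gap of optimal order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the Γ-bound of Ponte, Fampa and Lee, an exact convex relaxation of 0/1 D-optimality, to integer variables with arbitrary bounds. The new relaxation is exact, and it dominates the natural bound and, in the 0/1 case, the Γ-bound. For $n$ design points in $\mathbb R^m$ and $s$ runs to allocate, its integrality gap is at most $(n-m)\min\{1,\frac92(m/s)^2\}$. A bound of this quality can be computed in polynomial time, and its order cannot be improved unless P = NP.

## 1 Introduction

Let $A\in\mathbb R^{n\times m}$ have full column rank and rows $v_1^\top,\dots,v_n^\top$, and let $M(x):=A^\top\operatorname{Diag}(x)A$. The integer D-optimality problem is

$$
z:=\max\{\operatorname{ldet}M(x): x\in P\cap\mathbb Z^n\},\qquad P:=\{x\in\mathbb R^n:\mathbf e^\top x=s,\ l\le x\le u\}. \tag{D-Opt}
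$$

Here $s$ and $0\le l\le u$ are integral. To exclude trivial cases, we assume that $n>m$, $\mathbf e^\top l<s<\mathbf e^\top u$ and $z>-\infty$. In the design of experiments, $x_i$ counts the runs at design point $v_i$, and an optimal $x$ minimizes the generalized variance of the least-squares estimator [19]. The number of runs left to allocate is $\bar s:=s-\mathbf e^\top l$.

Branch-and-bound (B&B) algorithms for D-Opt [25, 20, 2, 17] rely mainly on the *natural bound* $z_{\mathcal N}:=\max_{x\in P}\operatorname{ldet}M(x)$. For $l=0$, its *gap* $z_{\mathcal N}-z$ is at most $m$ [22] and is $O(m^2/s)$ [22, 14, 11]. For fixed $A$ and no upper bounds, it decays like $s^{-2}$ [19, Chap. 12].

Ponte, Fampa and Lee [17, Thm. 7] gave a second exact convex relaxation for the 0/1 case $l=0$, $u=\mathbf e$. Their *Γ-bound* $z_\Gamma$ applies Nikolov's relaxation [15] to the null space of $A^\top$. By [15, 13], its gap is at most $n-s\le n-m$, and it is the best bound in the experiments of [17] when $n\lesssim2m$. Other 0/1 bounds come from maximum-entropy sampling [18]. These include the linx bound [4], its generalized and double scalings [6, 21], and the augmented factorization bound [12]. Determinant maximization under a matroid constraint can be approximated within an additive $O(m)$ [5].

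The 0/1 bounds apply to general integer variables only after the rows of $A$ are repeated, and [17] found the natural bound to be better than the Γ-bound obtained in that way. To our knowledge, no earlier relaxation of D-Opt has a gap controlled by $n-m$.

We introduce the *shifted Γ-bound* $z_{\rm sh}$, which repeats no rows, and we prove the following.

- It is an exact convex relaxation for all $l$ and $u$. It satisfies $z_{\rm sh}\le z_{\mathcal N}$, and $z_{\rm sh}\le z_\Gamma$ in the 0/1 case (Thm. 3).
- Its gap is at most $(n-m)\min\{1,\frac92(m/\bar s)^2\}$, and this guarantee is achievable in polynomial time (Thm. 6).
- For **every** $A$ with $n-m=o(m)$, if $l=0$, $u\ge3\mathbf e$ and $s=3m/2$, then the natural, Γ and linx bounds have gap at least $m/18-o(m)$, whereas the new gap is $o(m)$ (Thm. 12).
- Unless P = NP, no polynomial-time bound improves on $(n-m)(m/s)^2$ by more than an absolute constant factor (Thm. 13).

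**Organization.** In §2, we define the bound and establish its exactness. In §3, we estimate its gap. In §4, we compare it with other bounds. Two proofs are deferred to the Appendix.

**Notation.** We write $\mathbf e$ for an all-ones vector, $\mathbf e_S$ for the indicator vector of $S$, $\bullet$ for the trace inner product, and $\circ$ for the entrywise product. Reciprocals of vectors are taken entrywise, and $\log0=-\infty$. We let $r:=n-m$, $\bar u:=\max_iu_i$ and $c:=\operatorname{ldet}A^\top A$. The columns of $W\in\mathbb R^{n\times r}$ form an orthonormal basis of the null space of $A^\top$. The rows of $W$ are $w_i^\top$, and $K(\eta):=W^\top\operatorname{Diag}(\eta)W$.

## 2 The shifted Γ-bound and its properties

### 2.1 The Γ- and Γ⁺-functions

Let $Y\succeq0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_r$, let $\lambda_0:=+\infty$, and let $1\le t\le r$ be an integer. By [15, Lem. 13], there is a unique $\iota\in\{0,\dots,t-1\}$ with

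$$\lambda_\iota>\bar\lambda:=\tfrac1{t-\iota}\textstyle\sum_{j>\iota}\lambda_j\ge\lambda_{\iota+1}.$$

With $\mu:=(\lambda_1,\dots,\lambda_\iota,\bar\lambda,\dots,\bar\lambda)\in\mathbb R^t$, define

$$\Gamma_t(Y):=\textstyle\sum_{j=1}^t\log\mu_j,\qquad \Gamma_t^+(Y):=\sum_{j=1}^t\log(1+\mu_j).$$

The Γ-bound is $z_\Gamma:=c+\max_{x\in P}\Gamma_{n-s}(K(\mathbf e-x))$. The function $\Gamma_t^+$ and its concavity are due to Li [12]. We include a short proof by majorization, in the manner of [21].

**Lemma 1.** *The function $\Gamma_t^+$ is concave, and $0\le\Gamma^+_t(Y)\le\operatorname{ldet}(I+Y)$. The second inequality is an equation if $\operatorname{rank}Y\le t$.*

*Proof.* The vector $(\mu,0)\in\mathbb R^r$ majorizes $\lambda$, and it equals $\lambda$ if $\operatorname{rank}Y\le t$. This gives everything except concavity.

Suppose that $\mu'\in\mathbb R^t_+$ is nonincreasing and that $(\mu',0)$ majorizes $\lambda$. The first $\iota$ partial sums of $\mu$ are those of $\lambda$. From index $\iota$ to $t$, the partial sums of $\mu$ are affine in the index, those of $\mu'$ are concave, and both end at $\operatorname{Trace}Y$. Hence $\mu'$ majorizes $\mu$. So $\Gamma^+_t(Y)$ is the maximum of $\sum_j\log(1+\mu'_j)$ over all such $\mu'$. The admissible pairs $(Y,\mu')$ form a convex set, because sums of largest eigenvalues are convex. Concavity follows. ∎

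### 2.2 The shifted Γ-bound for the integer D-optimality problem

For positive vectors $a,d\in\mathbb R^n$ and $x\ge0$, let

$$b_i(a):=w_i^\top K(1/a)^{-1}w_i,\qquad R_d(x):=\operatorname{ldet}M(x)-\operatorname{ldet}M(x+d).$$

We need three standard facts.

**Lemma 2.**

*(a) $\operatorname{ldet}M(a)=c+\sum_i\log a_i+\operatorname{ldet}K(1/a)$.*

*(b) Each $b_i(a)$ is nondecreasing in $a$. Also, $0\le b_i(a)\le a_i$ and $\sum_ib_i(a)/a_i=r$.*

*(c) $R_d$ is concave, nondecreasing and nonpositive.*

*Proof.* (a) Complete $W$ to an orthogonal matrix $O=(U\ W)$. Then $K(1/a)$ is the lower-right block of $(O^\top\operatorname{Diag}(a)O)^{-1}$. By Jacobi's identity, its determinant is $\det(U^\top\operatorname{Diag}(a)U)/\prod_ia_i$.

(b) Monotonicity holds because inversion reverses the semidefinite order. The numbers $b_i(a)/a_i$ are the diagonal entries of an orthogonal projection of rank $r$.

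(c) With $B:=M(d)$, we have $R_d(x)=\operatorname{ldet}(I-B^{1/2}M(x+d)^{-1}B^{1/2})$, and matrix inversion is convex and decreasing. ∎

We split the objective as $R_d(x)+\operatorname{ldet}M(x+d)$. We keep the first term, and we move the second to the null space by Lem. 2(a). We call $d>0$ the *shift*. Let

$$t:=\min\{r,\mathbf e^\top u-s\},\qquad Q_d:=K(1/(u+d)),$$

$$C_i:=\operatorname{conv}\Big\{\big(\xi,\ \log(\xi+d_i),\ \tfrac1{\xi+d_i}\big):\xi\in\mathbb Z,\ l_i\le\xi\le u_i\Big\}\subset\mathbb R^3.$$

For $x\in P$ and $(x_i,\alpha_i,\eta_i)\in C_i$, $i=1,\dots,n$, we have $K(\eta)\succeq Q_d$. So we may define

$$F_d(x,\alpha,\eta):=R_d(x)+c+\mathbf e^\top\alpha+\operatorname{ldet}Q_d+\Gamma_t^+\big(Q_d^{-1/2}K(\eta)Q_d^{-1/2}-I\big).$$

Let $f_d(x)$ be the maximum of $F_d$ over these $(\alpha,\eta)$. The *shifted Γ-bound* is

$$z_{\rm sh}:=\max_{x\in P}f(x),\qquad f(x):=\inf_{d>0}f_d(x).$$

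The maximum is attained because $f$ is upper semicontinuous.

**Theorem 3.**

*(a) For every shift $d$, the function $F_d$ is concave. For $x\in P\cap\mathbb Z^n$, it equals $\operatorname{ldet}M(x)$ at $\alpha_i=\log(x_i+d_i)$, $\eta_i=1/(x_i+d_i)$.*

*(b) For $x\in P$, we have $f_{D\mathbf e}(x)\to\operatorname{ldet}M(x)$ as $D\to\infty$.*

*(c) If $l=0$, $u=\mathbf e$, $x\in P$ and $M(x)\succ0$, then $f_{\delta\mathbf e}(x)\to c+\Gamma_{n-s}(K(\mathbf e-x))$ as $\delta\to0$.*

*Consequently, $f$ is concave and agrees with $\operatorname{ldet}M$ on $P\cap\mathbb Z^n$. Moreover, $z\le z_{\rm sh}\le z_{\mathcal N}$, and $z_{\rm sh}\le z_\Gamma$ in the 0/1 case.*

*Proof.* (a) Concavity follows from Lems. 1 and 2(c). Lem. 1 also gives

$$\operatorname{ldet}Q_d\le\operatorname{ldet}Q_d+\Gamma_t^+\big(Q_d^{-1/2}K(\eta)Q_d^{-1/2}-I\big)\le\operatorname{ldet}K(\eta).\tag{1}$$

An integer point of $P$ has $x_i<u_i$ for at most $\mathbf e^\top u-s$ indices. So at the stated point, $K(\eta)-Q_d$ has rank at most $t$, and the second inequality in (1) is an equation. Now apply Lem. 2(a).

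(b) The numbers $x_i+D$, $\exp(\alpha_i)$, $1/\eta_i$ and $u_i+D$ all lie in $[D,D+\bar u]$. By (1), $F_{D\mathbf e}$ is therefore within $n\log(1+\bar u/D)$ of $\operatorname{ldet}M(x)$.

(c) Here $t=n-s$, and each $C_i$ is a segment, so $x$ determines $\alpha$ and $\eta$. The argument of $\Gamma_t^+$ is $K(\mathbf e-x)/\delta$. With $\mu$ computed from $K(\mathbf e-x)$, we obtain

$$f_{\delta\mathbf e}(x)=R_{\delta\mathbf e}(x)+c+(s-r)\log(1+\delta)+\textstyle\sum_{j=1}^t\log(\delta+\mu_j),$$

and $R_{\delta\mathbf e}(x)\to0$.

The consequences follow, since $f(x)=-\infty$ whenever $M(x)$ is singular. ∎

Thus the two bounds of [17] correspond to the two extreme uniform shifts. Choosing the shift row by row can help even in the 0/1 case.

**Example 4.** Let $l=0$, $u=\mathbf e$, $s=3$, and

$$A=\begin{pmatrix}1\\1\\1\end{pmatrix}\oplus\begin{pmatrix}1&0\\0&1\\1&1\end{pmatrix}.$$

With $\sigma:=x_1+x_2+x_3$, we have $\det M(x)\le\sigma(3-\sigma)^2/3\le\frac43$, and equality requires $\sigma=1$. At $x=\frac13(1,1,1,2,2,2)$, the natural and Γ objectives both equal $\log\frac43$.

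Because $t=r$, the function $f_d$ splits over the two blocks. Let the shift tend to $\infty$ on the first block and to $0$ on the second. The calculations in (b) and (c) give $f(x)\le0$ whenever $\sigma=1$. Hence $z_{\rm sh}<\log\frac43\le\min\{z_{\mathcal N},z_\Gamma\}$.

### 2.3 Duality and affine majorants

**Lemma 5.** *Let $d>0$ and $\Theta\succ0$, and put*

$$b_i:=w_i^\top\Theta w_i,\qquad\psi_i(\xi):=\log(\xi+d_i)+\frac{b_i}{\xi+d_i}.$$

*Let $h_i$ be affine functions with $h_i\ge\psi_i$ at the integers of $[l_i,u_i]$. Then, for all $x'\in P$,*

$$f_d(x')\le R_d(x')+c-\operatorname{ldet}\Theta-r+\textstyle\sum_ih_i(x'_i).$$

*Proof.* Combine (1) with $\operatorname{ldet}K(\eta)\le-\operatorname{ldet}\Theta-r+\sum_ib_i\eta_i$. The inequality $\alpha_i+b_i\eta_i\le h_i(x_i')$ holds at the points that generate $C_i$, so it holds on $C_i$. ∎

We will repeatedly use the fact that the line through the values of a concave function at two consecutive integers lies above the function at every integer.

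## 3 The integrality gap

Let $\kappa:=(\bar s-m+1)/m$, and define

$$\Delta_1:=m\log\frac nm,\qquad\Delta_2:=\frac{6(n-m)}{5\kappa^2},\qquad\Delta:=\min\{\Delta_1,\Delta_2\},$$

where we set $\Delta_2:=+\infty$ if $\bar s<m$.

**Theorem 6.**

*(a) For every instance of D-Opt,*

$$0\le z_{\rm sh}-z\le\Delta\le(n-m)\min\Big\{1,\ \frac92\Big(\frac m{\bar s}\Big)^2\Big\}.$$

*(b) For rational $A$ and $\epsilon\in(0,1)$, one can compute a finite set $\mathcal D$ of shifts and a number $\zeta$ with*

$$z_{\rm sh}\le\max_{x\in P}\min_{d\in\mathcal D}f_d(x)\le\zeta\le z+\Delta+\epsilon,$$

*in time polynomial in $\log(1/\epsilon)$ and the binary size of $(A,l,u,s)$.*

Throughout this section, fix $x\in P$ and $\theta\in(0,1)$. Let $k:=\lfloor x\rfloor$, $y:=x-k$ and $J:=\{i:y_i>0\}$. Vectors indexed by $J$ are extended by zeros. To avoid singular matrices, we work with

$$L(x'):=\operatorname{ldet}M(x'+\theta\mathbf e),\qquad z_\theta:=\max\{L(x'):x'\in P\cap\mathbb Z^n\}.$$

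For each of $\Delta_1$ and $\Delta_2$, we first bound $z_\theta$ from below in terms of $x$. We then construct a shift for which $f_d(x)$ is close to that lower bound.

### 3.1 A guarantee for every budget

For $q\in(0,1)^J$, let

$$\Phi(q):=L(k+q)+\sum_{i\in J}\mathrm{KL}_i,\qquad \mathrm{KL}_i:=y_i\log\frac{y_i}{q_i}+(1-y_i)\log\frac{1-y_i}{1-q_i}.$$

The next lemma is related to the capacity inequalities of [3, 23]. Its proof finds a direction of positive curvature for an entropy-regularized objective, as is done in [5].

**Lemma 7.** $\min_q\Phi(q)\le z_\theta$.

*Proof.* For $S\subseteq J$, let $p(S):=\exp L(k+\mathbf e_S)>0$. Let $\Lambda(\nu):=\log\sum_Sp(S)\exp(\nu^\top\mathbf e_S)$, and let $H(y)$ be the sum of the binary entropies of the $y_i$. Because $\det M$ is affine in each variable,

$$\Phi(q)=\Lambda(\nu)-\nu^\top y-H(y),\qquad\text{where }\nu_i=\log\tfrac{q_i}{1-q_i}.\tag{2}$$

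For $y'\in[0,1]^J$, let $E(y')$ be the maximum of $\sum_S\pi(S)\log(p(S)/\pi(S))$ over distributions $\pi$ with marginals $y'$. This function is upper semicontinuous. We use the following facts on exponential families [24, Chap. 3]. For interior $y'$:

- $E(y')=\min_\nu\{\Lambda(\nu)-\nu^\top y'\}$;
- the optimal $\pi(S)$ is proportional to $p(S)\exp(\nu^\top\mathbf e_S)$;
- $\nabla^2E(y')=-\Sigma^{-1}$, where $\Sigma$ is the covariance matrix of $\mathbf e_S$ under this $\pi$.

The same facts hold within each face of the cube. In particular, $\min\Phi=E(y)-H(y)$.

For $\varepsilon>0$, let $y'$ maximize $E-H+\varepsilon\|\cdot\|^2$ over $\{y'\in[0,1]^J:\mathbf e^\top y'=\mathbf e^\top y\}$. We claim that $y'$ is integral. Otherwise its set $T$ of fractional coordinates has $|T|\ge2$, because $\mathbf e^\top y$ is an integer. We restrict attention to the face on which these coordinates are free.

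By the matrix-determinant lemma, the optimal $\pi$ gives each $S\subseteq T$ probability proportional to $\det C_{S,S}$, for some $C\succ0$. Such a distribution has inclusion probabilities $\det Z_{S,S}$, where $Z:=C(I+C)^{-1}$ [10, §2.2]. So $\Sigma=\operatorname{Diag}(y'_T)-Z\circ Z$ with $0\prec Z\prec I$, and $\sigma:=\Sigma\mathbf e$ satisfies

$$0<\sigma_i=(Z-Z^2)_{ii}\le\Sigma_{ii}=y_i'(1-y_i').$$

The matrix $B:=\Sigma-\sigma\sigma^\top/\mathbf e^\top\sigma$ is positive semidefinite and nonzero, and $B\mathbf e=0$. The Hessian of $E-H$ is $\operatorname{Diag}(1/\Sigma_{ii})-\Sigma^{-1}$, and its inner product with $B$ is

$$|T|-\frac{\sum_i\sigma_i^2/\Sigma_{ii}}{\sum_i\sigma_i}-(|T|-1)\ge0.$$

Hence the function being maximized has positive curvature in some direction orthogonal to $\mathbf e$. This contradicts the choice of $y'$ and proves the claim.

Therefore $k+y'\in P\cap\mathbb Z^n$ and $E(y')-H(y')=L(k+y')$. So $E(y)-H(y)\le z_\theta+\varepsilon n$. Let $\varepsilon\to0$. ∎

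**Proposition 8.** *For all $q\in(0,1)^J$ and $\gamma\ge\exp(1)$, there are a shift $d$ and an affine function $\ell$, with slopes in $[0,1/\theta]$, such that $\ell\ge f_d$ on $P$ and*

$$\ell(x)\le\Phi(q)+\Delta_1+r(\log\gamma-1).$$

*Proof.* Let $a:=k+q+\theta\mathbf e$. In Lem. 5, take $\Theta:=\frac n{\gamma m}K(1/a)^{-1}$ and $d_i:=b_i+\theta$. We have $\exp(\omega)\le1+(\gamma-1)\omega$ for $\omega\in[0,1]$. Taking $\omega=b_i/(\xi+d_i)$ gives

$$\psi_i(\xi)\le\log(\xi+\theta+\gamma b_i)\qquad(\xi\ge0).$$

Let $h_i$ interpolate the concave right-hand side at $k_i$ and $k_i+1$. Because $R_d\le0$, the function

$$\ell(x'):=c-\operatorname{ldet}\Theta-r+\textstyle\sum_ih_i(x_i')$$

lies above $f_d$.

For $X_0,X_1>0$ and $i\in J$, Jensen's inequality gives

$$(1-y_i)\log X_0+y_i\log X_1\le\log\big((1-q_i)X_0+q_iX_1\big)+\mathrm{KL}_i.$$

So $h_i(x_i)\le\log(a_i+\gamma b_i)+\mathrm{KL}_i$, where $\mathrm{KL}_i:=0$ for $i\notin J$. By Lem. 2(a),

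$$\ell(x)\le\Phi(q)+r(\log\gamma-1)-r\log\tfrac nm+\textstyle\sum_i\log(1+\gamma b_i/a_i).$$

By Lem. 2(b), $\sum_i\gamma b_i/a_i=nr/m$. So the last sum is at most $n\log(1+r/m)=n\log(n/m)$. ∎

### 3.2 A guarantee for large budgets

Assume now that $\bar s\ge m$, so that $\kappa>0$. Let $\kappa_i:=\max\{k_i,\kappa\}$, and let

$$\rho_i(\xi):=\log(\kappa_i+\xi)-(1-\xi)\log\kappa_i-\xi\log(\kappa_i+1),\qquad 0\le\xi\le1.$$

The next proof is a variant of pipage rounding [1] in which the budget may be exceeded temporarily.

**Lemma 9.** $L(x)-\sum_i\rho_i(y_i)\le z_\theta$.

*Proof.* Starting from $y'=y$, we change only fractional coordinates of $y'\in[0,1]^n$. We maintain $\mathbf e^\top(k+y')\ge s$, and we never decrease

$$\Psi(y'):=L(k+y')-\textstyle\sum_i\rho_i(y_i')-\big(\mathbf e^\top(k+y')-s\big)\log(1+1/\kappa).$$

At the current point, let $g_{ij}:=v_i^\top M(k+y'+\theta\mathbf e)^{-1}v_j$. Note that $(k_i+y'_i)g_{ii}\le1$. Adding $h$ to $y_i'$ changes $\Psi$ by

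$$\chi_i(h):=\log(1+hg_{ii})-\log\Big(1+\frac h{\kappa_i+y_i'}\Big)+h\log\frac{1+1/\kappa_i}{1+1/\kappa}.$$

Suppose that some fractional $i$ has $(\kappa_i+y_i')g_{ii}>1$. Then $\kappa_i=\kappa$, so $\chi_i(h)\ge0$ for $h\ge0$, and we round $y_i'$ up.

Otherwise, for every fractional $i$, the function $\chi_i$ is convex on $[-y_i',1-y_i']$. If there are two fractional coordinates $i$ and $j$, moving by $h(\mathbf e_i-\mathbf e_j)$ multiplies the determinant by $(1+hg_{ii})(1-hg_{jj})+h^2g_{ij}^2$. So $\Psi$ changes by at least $\chi_i(h)+\chi_j(-h)$. This is convex and vanishes at $0$, so it is nonnegative at one end of the feasible interval, and we move there. If only one coordinate is fractional, then both of its roundings keep the sum at least $s$, and one of them has $\chi_i\ge0$.

After at most $n$ steps, $x':=k+y'$ is integral, $l\le x'\le u$, and

$$\Psi=L(x')-(\mathbf e^\top x'-s)\log(1+1/\kappa).$$

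While $\mathbf e^\top x'>s$, we have $\sum_i(x_i'-l_i)\ge\bar s+1$ and $\sum_i(x'_i-l_i)g_{ii}\le m$. So some $i$ with $x_i'>l_i$ has $g_{ii}\le m/(\bar s+1)=1/(1+\kappa)$. Lowering $x_i'$ by one multiplies the determinant by at least $\kappa/(1+\kappa)$, so the displayed quantity does not decrease. We finish at a point of $P\cap\mathbb Z^n$. ∎

**Proposition 10.** *There are a shift $d$ and an affine function $\ell$, with slopes in $[0,1/\theta+1000n]$, such that $\ell\ge f_d$ on $P$ and $\ell(x)\le z_\theta+\Delta_2$.*

*Proof.* Let $\delta:=1/(1000n)$ and $D:=\bar u(1+\kappa^2)/\delta$. Start with $d=\delta\mathbf e$. While some $i$ has $d_i<\min\{D,2b_i(x+d)\}$, multiply that $d_i$ by $1.01$. This stops after $O(n\log(D/\delta))$ steps.

In Lem. 5, take $\Theta:=K(1/(x+d))^{-1}$, so that $b_i=b_i(x+d)$. Put $\omega_i:=b_i/(x_i+d_i)$. By Lem. 2(b), $\sum_i\omega_i=r$. Because the $b_i$ never decrease during the loop, every $i$ has

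$$d_i=\delta\quad\text{or}\quad d_i\le2.02\,b_i.\tag{3}$$

We will choose $h_i$ so that $\sigma_i:=\psi_i(x_i)-h_i(x_i)$ satisfies

$$\rho_i(y_i)-\sigma_i\le(1.17\,\omega_i+3\delta)/\kappa^2.\tag{4}$$

Fix $i$, and let $G(\tau):=\min\{\tau(1-y_i),\,y_i(1-\tau)\}$. A smooth function $\varphi$ on $[0,1]$ exceeds its linear interpolant at $y_i$ by $-\int_0^1G\varphi''$. In particular,

$$\rho_i(y_i)=\int_0^1\frac{G(\tau)}{(\kappa_i+\tau)^2}\,d\tau\le\frac1{8\kappa^2}.$$

*Case 1: $d_i\ge2b_i$.* For $\xi\ge0$,

$$-\psi_i''(\xi)=\frac{\xi+d_i-2b_i}{(\xi+d_i)^3}\ge\frac{\xi}{(\xi+d_i)^3}\ge0.$$

So we may let $h_i$ interpolate $\psi_i$ at $k_i$ and $k_i+1$. Its slope lies in $[0,1/\delta]$. For $\xi=k_i+\tau>0$, we have $\xi\le\kappa_i+\tau$, and therefore

$$\frac\xi{(\xi+d_i)^3}=\frac1{\xi^2}\Big(1-\frac{d_i}{\xi+d_i}\Big)^3\ge\frac1{(\kappa_i+\tau)^2}\Big(1-\frac{3d_i}{\xi+d_i}\Big).$$

It follows that

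$$\rho_i(y_i)-\sigma_i\le\frac3{\kappa^2}\int_0^1\frac{G(\tau)\,d_i}{k_i+\tau+d_i}\,d\tau.$$

If $d_i=\delta$, then $G(\tau)\le\tau$ bounds the integral by $\delta$, and (4) holds.

Otherwise, put $\beta:=d_i/(x_i+d_i)$, so that $\beta\le2.02\,\omega_i$ by (3). The integrand increases on $[0,y_i]$, so there it is at most $\beta y_i(1-y_i)$. On $[y_i,1]$, it is at most $\beta G(\tau)$. Hence the integral is at most $\beta y_i(1-y_i^2)/2\le\beta/(3\sqrt3)$. Since $2.02/\sqrt3<1.17$, we obtain (4).

*Case 2: $d_i<2b_i$.* Then $d_i\ge D\ge x_i$. So $\omega_i\ge\frac14$, which gives $\rho_i(y_i)\le\omega_i/(2\kappa^2)$. Also $b_i\le2d_i$, so $|\psi_i'|\le2/D$ on $[0,\infty)$. Take $h_i$ to be the constant $\psi_i(x_i)+2\bar u/D$. Then $-\sigma_i\le2\delta/\kappa^2$, and (4) holds.

Now define

$$\ell(x'):=R_d(x+\theta\mathbf e)+\nabla R_d(x+\theta\mathbf e)^\top(x'-x)+c-\operatorname{ldet}\Theta-r+\textstyle\sum_ih_i(x_i').$$

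By Lem. 2(c), the first two terms sum to at least $R_d(x'+\theta\mathbf e)\ge R_d(x')$. So $\ell\ge f_d$ by Lem. 5. The entries of $\nabla R_d(x+\theta\mathbf e)$ lie in $[0,1/\theta]$.

By Lem. 2(a,b), $c-\operatorname{ldet}\Theta-r+\sum_i\psi_i(x_i)=\operatorname{ldet}M(x+d)$. With Lem. 9 and (4), we conclude that

$$\ell(x)\le L(x)-\sum_i\sigma_i\le z_\theta+\frac{1.17\,r+0.003}{\kappa^2}\le z_\theta+\Delta_2.\qquad∎$$

*Proof of Thm. 6(a).* Lem. 7, Prop. 8 with $\gamma=\exp(1)$, and Prop. 10 give $f(x)\le z_\theta+\Delta$ for all $x\in P$. As $\theta\to0$, we have $z_\theta\to z$.

For the last inequality, first note that $\Delta_1\le n-m$. If $\frac92(m/\bar s)^2<1$, then $\bar s>2.1m$. In that case $\kappa\ge\frac{11}{21}\bar s/m$, and so $\Delta_2\le\frac92(n-m)(m/\bar s)^2$. ∎

Part (b) is proved in the Appendix.

## 4 Comparison of bounds

In this section $l=0$, and $k$ denotes a positive integer.

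### 4.1 The natural bound and row repetition

Let $A_u$ contain $u_i$ copies of row $i$ of $A$. Let $\mathcal X$ be the set of block-diagonal matrices $X$, with blocks of orders $u_1,\dots,u_n$, such that $0\preceq X\preceq I$ and $\operatorname{Trace}X=s$.

We call a concave function $\mathcal F$ on $\mathcal X$ *rotation-valid* if $\mathcal F(X)\ge\operatorname{ldet}(A_u^\top XA_u)$ for every projection $X\in\mathcal X$. Its maximum $z_{\mathcal F}$ over the diagonal matrices in $\mathcal X$ is an upper bound on $z$.

The Γ-bound and the linx bound for $A_u$ are of this kind. Let $W_u$ be the null-space matrix for $A_u$, let $C:=W_uW_u^\top$, and let $t':=\mathbf e^\top u-s$. Apart from the constant $\operatorname{ldet}A_u^\top A_u$, the two functions are

$$\Gamma_{t'}\big(W_u^\top(I-X)W_u\big)\qquad\text{and}\qquad\tfrac12\big(\operatorname{ldet}(\gamma C(I-X)C+X)-t'\log\gamma\big),\quad\gamma>0.$$

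To check the condition, write a projection as $X=O^\top\operatorname{Diag}(\tilde x)O$, with $O$ orthogonal and block-diagonal, and use the exactness of the bound for the 0/1 instance $OA_u$. The same argument covers the scalings of [6, 21] when they treat all copies of a row alike, because they then commute with $O$. Minima and convex combinations of rotation-valid functions are also rotation-valid.

The next lemma helps to explain the experience with row repetition reported in [17].

**Lemma 11.** *Let $\mathcal F$ be rotation-valid. If $x\in P$ and $\mathbf e\le x\le u-\mathbf e$, then $z_{\mathcal F}\ge\operatorname{ldet}M(x)$.*

*Proof.* Choose a random integer vector $\xi$ with mean $x$, sum $s$, and $\lfloor x\rfloor\le\xi\le\lceil x\rceil$. Since $1\le\xi_i\le u_i-1$, there is a projection $X_i$ of order $u_i$ and rank $\xi_i$ with $\mathbf e^\top X_i\mathbf e=x_i$. Conjugate it by a uniformly random orthogonal matrix that fixes $\mathbf e$. Then $X:=\bigoplus_iX_i\in\mathcal X$ is a projection, and $A_u^\top XA_u=M(x)$.

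By invariance, the mean of $X_i$ is a linear combination of $I$ and $\mathbf e\mathbf e^\top$. Its trace and the sum of its entries are both $x_i$, so it equals $(x_i/u_i)I$. Thus a diagonal matrix is a convex combination of such projections $X$, and concavity finishes the proof. ∎

**Theorem 12.** *Let $s=(k+\frac12)m\ge n$ and $u\ge(k+2)\mathbf e$. For every $A$ and every rotation-valid $\mathcal F$,*

$$z_{\mathcal N}-z\ge\frac m8\Big(\frac ms\Big)^2-\frac{n-m}{2k},\qquad z_{\mathcal F}\ge z_{\mathcal N}-(n-m).$$

*Proof.* Let $\tau:=m/s$, and let $\bar x$ maximize $\operatorname{ldet}M$ over $\{x\ge0:\mathbf e^\top x=s\}$. The optimality conditions give $v_i^\top M(\bar x)^{-1}v_i\le\tau$, with equality if $\bar x_i>0$. Hence $\bar x_i\le1/\tau$, so $\bar x\in P$ and $z_{\mathcal N}=\operatorname{ldet}M(\bar x)$.

Let $x$ be optimal for D-Opt. The matrix

$$\tau^{-1}\operatorname{Diag}(x)^{1/2}AM(\bar x)^{-1}A^\top\operatorname{Diag}(x)^{1/2}$$

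has $i$-th diagonal entry at most $x_i$. It has $r$ zero eigenvalues, and its other eigenvalues satisfy $\sum_j\log\lambda_j=z-z_{\mathcal N}-m\log\tau$.

Let $\varphi(\xi):=\log\xi$ for $\xi\ge k$, and $\varphi(\xi):=\log k+\xi/k-1$ for $\xi\le k$. This function is concave, increasing, and at least $\log\xi$. Eigenvalues majorize diagonal entries, so

$$\sum_j\log\lambda_j\le\sum_i\varphi(x_i)-r\varphi(0)\le n\log k+(s-nk)\log(1+\tfrac1k)-r(\log k-1).$$

The second step uses the line through the values of $\varphi$ at $k$ and $k+1$. Because $\tau^2k(k+1)=1-\tau^2/4$, we obtain

$$z-z_{\mathcal N}\le\frac m2\log\Big(1-\frac{\tau^2}4\Big)+r\Big(1-k\log(1+\tfrac1k)\Big)\le-\frac{m\tau^2}8+\frac r{2k}.$$

For the second claim, let $x':=\mathbf e+(1-n/s)\bar x$. Then $x'\in P$ and $1\le x_i'\le s/m\le u_i-1$. Also $x'\ge(1-r/s)\bar x$, because $\mathbf e\ge\tau\bar x$. By Lem. 11,

$$z_{\mathcal F}\ge z_{\mathcal N}+m\log(1-r/s)\ge z_{\mathcal N}-\frac{mr}{s-r}\ge z_{\mathcal N}-r.\qquad∎$$

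For $k=1$, all of these bounds have gap at least $m/18-\frac32(n-m)$. The gap of $z_{\rm sh}$ is at most $n-m$.

### 4.2 Arbitrary polynomial-time bounds

**Theorem 13.** *There is an absolute constant $c_0>0$ with the following property. Fix rationals $0<\alpha<2$ and $\beta\ge\max\{1,\alpha\}$. On instances with $l=0$, $n-m=\Theta(m^\alpha)$ and $s=\Theta(m^\beta)$, it is NP-hard to compute a number $\zeta$ with*

$$z\le\zeta\le z+c_0\,(n-m)(m/s)^2.$$

The proof is in the Appendix. The restriction $\beta\ge\alpha$ is needed, because the natural bound has gap $O(m^2/s)$.

**Remark 14.** For $l=0$ and $n\ge2m$, the natural bound already has gap $O((n-m)(m/s)^2)$, by Lem. 9 and [22]. The improvement in order therefore occurs when $n-m=o(m)$. For $u\ne\mathbf e$, we do not claim that $z_{\rm sh}$ is at most the Γ-bound for $A_u$ on every instance.

## 5 Conclusion

The natural bound and the Γ-bound are limits of one family of exact convex relaxations. This family is defined for all integer bounds $l$ and $u$, and so for every B&B subproblem obtained by branching on variables. Its gap has the best order attainable in polynomial time in the range of Thm. 13. The guarantee improves whenever rows are eliminated, for example by variable fixing [17] or by the tests of [9].

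Our results are theoretical, and we have not tested the bound within a B&B code. Thm. 6(b) achieves the guarantee with several shifts, but it does not compute $z_{\rm sh}$ itself. We do not know whether $z_{\rm sh}$ is computable in polynomial time, or whether a single efficiently computable shift achieves the same guarantee.

## Appendix

### Proof of Thm. 6(b)

The positive rational $\exp(z)$ has polynomial size, and the derivatives of $\det M$ on $[0,u+\mathbf e]$ are at most exponential in a polynomial of the input size. So we can fix a rational $\theta$ of polynomial size with $z_\theta\le z+\epsilon/4$. Let $B:=1/\theta+1000n+1$.

For rational $x\in P$, we can compute in polynomial time a rational shift $d$ and a rational affine function $\ell$, with slopes of absolute value at most $B$, such that

$$\ell\ge f_d\text{ on }P,\qquad\ell(x)\le z+\Delta+\epsilon/2.\tag{5}$$

To see this, note that $b_i(a)$ can be evaluated exactly using any rational basis of the null space. So the loop in Prop. 10 runs in polynomial time.

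For Prop. 8, take a rational $\gamma$ slightly above $\exp(1)$, and approximately minimize the convex function (2) of $\nu$. Each evaluation requires one determinant. Because $1\le p(S\cup\{i\})/p(S)\le1+1/\theta$, the minimizer lies in the box

$$0\le\log\tfrac{y_i}{1-y_i}-\nu_i\le\log(1+1/\theta).$$

So this step is also polynomial [8]. Finally, round the slopes of $\ell$ to polynomially many digits and raise its constant term to compensate. Of the available functions $\ell$, we keep the one with the smaller value at $x$. This proves (5).

Now run the central-cut ellipsoid method [8, Chap. 3] in the affine hull of $P$. At a center outside $P$, cut with a violated variable bound. At a center $x^j\in P$, compute $(d^j,\ell_j)$ as in (5), and keep the halfspace $\ell_j(x')\ge\ell_j(x^j)$. If some $\ell_j$ is constant on $P$, we are done. Otherwise, stop when the volume is less than that of $\vartheta P$, where $\vartheta:=\epsilon/(4sB)$. This takes polynomially many steps.

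Let $\mathcal D:=\{d^j\}$. Compute $\zeta:=\max_{P}\min_j\ell_j$ by linear programming, and let $x^*$ attain it. Some point $x'$ of $x^*+\vartheta(P-x^*)\subseteq P$ was cut off, so $\ell_j(x')<\ell_j(x^j)$ for some $j$. Since $\|x'-x^*\|_1\le2s\vartheta$,

$$\zeta\le\ell_j(x^*)\le\ell_j(x^j)+2sB\vartheta\le z+\Delta+\epsilon.$$

The remaining inequalities follow from $f\le f_{d^j}\le\ell_j$. ∎

### Proof of Thm. 13

Petrank [16] proved that the following problem is NP-hard for some $\epsilon_0>0$. We are given triples on $\nu$ elements, with each element in one, two or three triples. We must distinguish the case in which there is a perfect matching (*yes*) from the case in which every matching covers at most $(1-\epsilon_0)\nu$ elements (*no*). As in earlier reductions for determinant maximization, such as [7], we encode disjointness by orthogonality.

*The base matrix.* The matrix $A_0$ has one column for each element. For each triple, it has three rows supported on that triple:

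$$(-1,2,2),\qquad(2,-1,2),\qquad(2,2,-1).$$

These are orthogonal and have squared norm $9$. Rows of distinct intersecting triples are never orthogonal, because their inner product is a sum of one or two numbers from $\{1,-2,4\}$.

For each element $a$, there are two more rows that are multiples of $\mathbf e_a^\top$. The multipliers are $(5,5)$, $(4,5)$ or $(4,4)$ when $a$ lies in one, two or three triples, respectively. Then $A_0^\top A_0=59I$, and $A_0$ has $n_0\in[3\nu,5\nu]$ rows.

For $y\in\mathbb Z^{n_0}_+$, let $Z(y):=A_0^\top\operatorname{Diag}(y)A_0-9I$. In the yes case, the rows of a perfect matching give a 0/1 vector $y^*$ with $\mathbf e^\top y^*=\nu$ and $Z(y^*)=0$. In the no case, we claim that

$$\|Z(y)\|_F^2\ge\epsilon_0\nu/7\qquad\text{for all }y\in\mathbb Z_+^{n_0}.\tag{6}$$

Call an element *bad* if its row in the integer matrix $Z(y)$ is nonzero. All but at most $7\|Z(y)\|_F^2$ elements $a$ lie in no triple that contains a bad element. For such an $a$, we have $Z(y)_{aa}=0$. Since $9<16$, the vector $y$ uses a row $v$ of some triple containing $a$.

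This row satisfies $v^\top Z(y)v=0$. That is, $\sum_{v'}y_{v'}(v^\top v')^2=81=\|v\|^4$, where $v'$ runs over the rows of $A_0$. So $v$ is orthogonal to every other row used by $y$, and its triple meets no other triple used by $y$. The triples obtained in this way form a matching that covers all such $a$. This proves (6).

*The instance.* Let $D,k\ge1$ and $p\ge0$ be integers, and let $h:=\binom{D+1}2$. Let $F$ have as its rows $\phi_j^\top$, $j=1,\dots,h$, the vectors $\mathbf e_a-\mathbf e_b$ for $1\le a<b\le D+1$. We regard them as vectors in the $D$-dimensional space $\mathbf e^\perp$, on which $\sum_j\phi_j\phi_j^\top=(D+1)I$. Deleting the last coordinate gives integer data, and it changes the objective only by a constant. Set

$$A:=(A_0\otimes F)\oplus I_p,\qquad u:=k\mathbf e,\qquad s:=kn-\nu h.$$

Here $n=n_0h+p$ and $m=\nu D+p\le s$, so $z>-\infty$.

For $x\in P\cap\mathbb Z^n$, split $y:=u-x$ into $y^1,\dots,y^h\in\mathbb Z_+^{n_0}$ and $y^0\in\mathbb Z^p_+$. We have $\mathbf e^\top y=\nu h$ and $\operatorname{ldet}M(x)=\operatorname{ldet}M(u)+\operatorname{ldet}(I-E)$, where $E:=M(u)^{-1/2}M(y)M(u)^{-1/2}$. With $\gamma:=9/(59k)$ and $\bar E:=\gamma I_{\nu D}\oplus0$,

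$$E-\bar E=\Big(\frac1{59k(D+1)}\sum_{j=1}^hZ(y^j)\otimes\phi_j\phi_j^\top\Big)\oplus\frac1k\operatorname{Diag}(y^0).$$

Let $z_0:=\operatorname{ldet}M(u)+\operatorname{ldet}(I-\bar E)$. In the yes case, taking $y^j=y^*$ for all $j$ and $y^0=0$ gives $z\ge z_0$.

Consider the no case, and let $x$ be optimal. The function $\operatorname{ldet}(I-E)+\frac12\|E\|_F^2$ is concave on $0\preceq E\prec I$, so

$$z\le z_0-(I-\bar E)^{-1}\bullet(E-\bar E)-\tfrac12\|E-\bar E\|_F^2.$$

The quantity $(I-\bar E)^{-1}\bullet E$ is linear in $y$. Its smallest coefficient belongs to the rows coming from triples, and it equals $2\gamma/((D+1)(1-\gamma))$. Since $\mathbf e^\top y=\nu h$,

$$(I-\bar E)^{-1}\bullet E\ge\frac{\nu D\gamma}{1-\gamma}=(I-\bar E)^{-1}\bullet\bar E.$$

Next, view $\sum_jZ(y^j)\otimes\phi_j\phi_j^\top$ as a matrix on $\mathbb R^\nu\otimes\mathbb R^{D+1}$, which does not change its Frobenius norm. Each $-Z(y^j)$ appears twice as an off-diagonal block. By (6) and $h\ge(D+1)^2/4$,

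$$z\le z_0-\frac{h\,\epsilon_0\nu}{7\cdot59^2k^2(D+1)^2}\le z_0-\frac{\epsilon_0\nu}{10^5k^2}.\tag{7}$$

*The parameters.* We have $\frac23kn\le s\le kn$.

- If $\alpha<1$, take $D=1$ and $p=\lceil\nu^{1/\alpha}\rceil$. Then $2\nu\le n-m\le4\nu$, so $(n-m)(m/s)^2\le9\nu/k^2$.
- If $\alpha\ge1$, take $p=0$ and $D=\lceil\nu^{(\alpha-1)/(2-\alpha)}\rceil$. Then $(n-m)(m/s)^2\le9m^2/(4k^2n)\le3\nu/(2k^2)$.

In both cases $n-m=\Theta(m^\alpha)$, and $k:=\lceil m^{\beta-\max\{1,\alpha\}}\rceil$ gives $s=\Theta(m^\beta)$. The instance has size polynomial in $\nu$.

Let $c_0:=\epsilon_0/10^6$. A number $\zeta$ as in the theorem is at least $z_0$ in the yes case. By (7), it is at most $z_0-c_0\nu/k^2$ in the no case. So it distinguishes the two cases in polynomial time. ∎
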